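# Weight Decay in the Long Run: Sharp Nonparametric Rates for One-Hidden-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Wang, Lin and Cheng proved that a wide one-hidden-layer ReLU network, trained by $\ell_2$-regularized gradient descent (GD), attains the minimax squared error $n^{-d/(2d-1)}$ for targets in the space of the neural tangent kernel. Their theorem requires training to stop within a window of iterations, and they conjectured that stopping is unnecessary. We disprove the conjecture. With penalty $\mu$, the best worst-case error that GD can sustain is of order $(\mu/n)^{d/(d+2)}$, which is polynomially suboptimal at their choice of $\mu$. At the smaller order $\mu\approx n^{(d-3)/(2d-1)}$, we remove the upper limit on the iterations in two settings: (1) from the Gaussian initialization, all late iterates are minimax optimal up to logarithms for targets with a bounded tangent representation, at a width that is also optimal up to logarithms when $d\ge3$; (2) after one convex fit of the initial neuron lengths, all iterates attain the exact minimax rate on the whole kernel space.

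## 1 INTRODUCTION

Neural networks are often trained with weight decay for a long time, on noisy data that they are large enough to memorize. Statistical theory describes this practice only in part. Analyses based on the neural tangent kernel (NTK) follow the algorithm, but they end when weight decay has erased the initialization. Analyses of penalized least squares have no time limit, but they concern a global minimizer that GD may never find.

We study the period after the kernel description ends. The data follow
$$y_i=f^*(x_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
where the $x_i$ are uniform on the unit sphere of $\mathbb R^d$, the $\epsilon_i$ are $N(0,\sigma_0^2)$, and all are independent. For $f^*$ in the reproducing kernel Hilbert space (RKHS) of the NTK, Hu et al. (2021, Theorems 5.1 and 5.2) obtain the squared $L_2$ error $O_{\mathbb P}(n^{-d/(2d-1)})$ with penalty $\mu\asymp n^{(d-1)/(2d-1)}$. They need a width polynomial in $n$ and in the inverse of the least NTK eigenvalue, and an upper bound on the iteration number $k$. In their remark "More iterations", they conjecture that the results persist as $k\to\infty$, with the output converging to kernel ridge regression.

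We prove three results.

- **The conjecture fails** (Theorem 4.1). For every width and starting point, the worst-case error is eventually at least of order $(\mu/n)^{d/(d+2)}$. Lasting optimality requires lowering the penalty to the order $\mu_*=n^{(d-3)/(2d-1)}$.

- **With the lower penalty, the same algorithm needs no stopping** (Theorem 5.1). For targets with a bounded tangent representation, every iterate after a burn-in has error $n^{-d/(2d-1)}$ up to logarithms. For $d\ge3$ this holds at every width above $n^{(d-1)/(2d-1)}$ times a logarithmic factor, and that exponent cannot be reduced.

- **The exponent $d/(d+2)$ is exact** (Theorem 5.2). If the initial neuron lengths are fitted by a convex program, the matching upper bound holds at all iterations, on the whole RKHS, without logarithms.

Both upper bounds are for a sufficiently small constant step size, which we do not quantify.

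## 2 RELATED WORKS

**Neural Tangent Kernel** The NTK was introduced by Jacot et al. (2018). The theorem of Hu et al. (2021) was extended to deep networks by Suh et al. (2022). For early-stopped GD, Yang and Li (2024) obtain the optimal squared error $\varepsilon_n^2$ with ReLU width $\varepsilon_n^{-25}$. Nguyen and Mücke (2023) need width $\varepsilon_n^{-2}$, up to logarithms, for smooth activations, and Zhou et al. (2026) treat deep ReLU networks of polynomial width. These results cover the whole RKHS ball, and all have a finite training horizon.

**Weight Decay** Lewkowycz and Gur-Ari (2020) and Lyu et al. (2024) show that weight decay eventually drives a homogeneous network away from its initial kernel predictor. See also Boursier et al. (2025) and Xu et al. (2026). These works give qualitative reason to doubt the conjecture, but no nonparametric rate for the late phase. We borrow from the first two the idea of removing the decay by an exponential rescaling.

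**Nonparametric Regression** Parhi and Nowak (2023) and Yang and Zhou (2024) prove nearly minimax rates for global minimizers of norm-penalized shallow networks. Our Lemma C.1 follows their use of the weight norm as a measure of complexity, and uses the harmonic analysis of Bach (2017).

The closest dynamical result is due to Chizat et al. (2026). They identify the ReLU loss with a negative Sobolev norm and obtain local convergence rates by keeping the density of neurons bounded below. Their theorem concerns the population loss, infinite width, smooth densities and output weights of one sign. We also control the density of neurons, but with noisy samples, finite width, both signs and a random start.

## 3 PRELIMINARIES

**Notation** Fix $d\ge2$ and $\sigma_0>0$. Let $\omega$ be the uniform probability on the sphere $\mathbb S=\mathbb S^{d-1}$. We write $\|\cdot\|_p$ for the norm of $L_p(\omega)$, $\|\cdot\|_n$ for the empirical $L_2$ norm and $|\cdot|$ for the Euclidean norm. The constants $c,C,C_0$, and those in $\lesssim$ and $\asymp$, depend only on $d$ and $\sigma_0$. All statements are for sufficiently large $n$.

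**Neural Network Setup** The network is that of Hu et al. (2021):
$$f_W(x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\sigma(w_r^\top x),\qquad\sigma(z)=\max\{z,0\}.$$
The signs $a_r\sim\mathrm{unif}\{-1,1\}$ stay fixed. The initialization is $w_r(0)=\tau\xi_r$ with $\xi_r\sim N(0,I_d)$. These variables are independent of each other and of the data.

**Gradient Descent** The objective is $\Phi_1(W)=\frac12\sum_i(f_W(x_i)-y_i)^2+\frac\mu2\|W\|_F^2$. With $\phi_v(x)=\mathbb I\{v^\top x\ge0\}\,x$, the update is
$$w_r(k+1)=(1-\eta\mu)w_r(k)-\frac{\eta a_r}{\sqrt m}\sum_{i=1}^n\big(f_{W(k)}(x_i)-y_i\big)\phi_{w_r(k)}(x_i).\tag{3.1}$$
The version with two step sizes in Hu et al. (2021) reduces to (3.1) by rescaling $\mu$.

**Function Classes of the NTK** For a field $u:\mathbb S\to\mathbb R^d$ let
$$Au(x)=\int\phi_\theta(x)^\top u(\theta)\,d\omega(\theta),\qquad\mathcal N_p(B)=\{Au:\|u\|_p\le B\},\quad2\le p\le\infty.$$
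The NTK is $\int\phi_\theta(x)^\top\phi_\theta(x')\,d\omega(\theta)$, so $\mathcal N_2(B)$ is the ball of radius $B$ in its RKHS $\mathcal N$. Bounded representations, the case $p=\infty$, are used by Rahimi and Recht (2008) and Ji and Telgarsky (2020). They do not make estimation easier.

**Proposition 3.1.**

(a) *For every $p\in[2,\infty]$, the minimax squared $L_2$ error over $\mathcal N_p(1)$ is of order $n^{-d/(2d-1)}$.*

(b) *Let $\varepsilon$ be small. If every member of $\mathcal N_\infty(1)$ is within squared $L_2$ distance $\varepsilon$ of a network of width $m$, then $m\gtrsim\varepsilon^{-(d-1)/d}/\log^2(1/\varepsilon)$.*

## 4 PROBLEMS OF THE KERNEL PENALTY IN THE LONG RUN

Recall that $\mu_*=n^{(d-3)/(2d-1)}$. The range of penalties below contains the choice of Hu et al. (2021).

**Theorem 4.1.** *Let $C_0\mu_*\le\mu\le\sqrt n$. There is $f^*\in\mathcal N_\infty(1)$, depending on $\mu/n$, for which the following holds with probability at least $1-C/n$ over the data. For every width, all signs, every starting point $W(0)$ and every $\eta\le1/(16n)$,*
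$$\|f_{W(k)}-f^*\|_2^2\ge c\,(\mu/n)^{\frac d{d+2}}\qquad\text{whenever }\ \eta\mu k\ge8\log(1+\|W(0)\|_F).$$

At $\mu\asymp n^{(d-1)/(2d-1)}$ the lower bound is $n^{-\frac d{2d-1}\cdot\frac d{d+2}}$. For $d=2$, the error deteriorates from $n^{-2/3}$ to at least $n^{-1/3}$. Kernel ridge regression with this penalty is minimax uniformly over the unit ball (Caponnetto and De Vito, 2007), so the network does not converge to it.

Under the Gaussian initialization, $\|W(0)\|_F\approx\tau\sqrt{md}$. The logarithmic upper limit on $\eta\mu k$ in Hu et al. (2021) is therefore necessary for a minimax guarantee. As is usual in minimax lower bounds, the hard target varies with $n$.

## 5 $\ell_2$-REGULARIZED GRADIENT DESCENT WITHOUT STOPPING

We now lower the penalty. For $p\in[2,\infty]$ define a resolution $L$, a training time $T$, an initialization scale $\alpha$ and a burn-in $k_0$ by
$$L=(n/\mu)^{\frac1{d+2+2(d-1)/p}},\quad T=L^d,\quad\alpha=L^{1+(d-1)/p}\log^7n,\quad k_0=\Big\lceil\frac T{n\eta}\Big\rceil.\tag{5.1}$$

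**Theorem 5.1.** *Let $\mu_*\log^{20}n\le\mu\le\sqrt n$ and $m\ge\alpha^2L^{(d-3)_+}\log^{2d}n$. Run (3.1) from the Gaussian initialization in either of two ways:*

(i) *$\tau\sqrt m=\alpha$, with penalty $\mu$ throughout;*

(ii) *$\alpha\le\tau\sqrt m\le n^{\log n}$, with penalty $(n/T)\log(\tau\sqrt m/\alpha)$ for $k<k_0$ and $\mu$ afterwards.*

*There is $\eta_0=\eta_0(n,m,\mu,\tau,p)>0$ such that, for every $\eta\le\eta_0$ and every $f^*\in\mathcal N_p(\log n)$, with probability $1-o(1)$,*
$$\sup_{k\ge k_0}\|f_{W(k)}-f^*\|_2^2\le C\,(\mu/n)^{\frac d{d+2+2(d-1)/p}}\log^{14}n.$$
*The term $o(1)$ is uniform in $f^*$ and in all the parameters.*

For $p=\infty$ and $\mu=\mu_*\log^{20}n$, the conclusion is
$$\sup_{k\ge k_0}\|f_{W(k)}-f^*\|_2^2\lesssim n^{-\frac d{2d-1}}\log^{34}n.$$
The width needed is $n^{\max\{d-1,2\}/(2d-1)}$ up to logarithms. For $d\ge3$ this is below $\sqrt n$, and it is optimal up to logarithms by Proposition 3.1(b). Case (i) puts no upper limit on the width.

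Case (ii) includes $\tau=1$ with a large polynomial width. The first penalty is then that of Hu et al. (2021) up to logarithms, so their stopping rule can be replaced by one reduction of the penalty.

The proof does not compare the network with its linearization. When $p=\infty$, the usual bound on the linearization error is about $1/\alpha\approx n^{-1/(2d-1)}$. For $d\ge3$ this is polynomially larger than the required accuracy $n^{-d/(4d-2)}$. We show instead that the neuron directions stay equidistributed slightly below the scale $1/L$, and that this lets GD correct its own nonlinear errors.

**Remark 5.1.** (Other targets in the RKHS) For $p=2$ and the same $\mu$, Theorem 5.1 covers all of $\mathcal N$ at the slower rate $n^{-d(d+2)/(4d^2-1)}$, up to logarithms.

Random members of $\mathcal N$ get the nearly optimal rate. Take any $f\in\mathcal N$ and replace its component of each harmonic degree by an independent isotropic Gaussian with the same expected squared norm. The minimal representation $u$ of the result is a Gaussian field with $\mathbb E|u(\theta)|^2=\|f\|_{\mathcal N}^2$ at every $\theta$. Hence $\mathbb E\|u\|_p\lesssim\sqrt p\,\|f\|_{\mathcal N}$. The theorem applies with $p=\log n$, which changes the bound for $p=\infty$ by a constant factor.

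The logarithms and the restriction on the target both disappear if we first fit the lengths $|w_r|$. By homogeneity, these act as the magnitudes of the output weights.

**Theorem 5.2.** *Let $C_0\mu_*\le\mu\le\sqrt n$, $m\ge n/\mu$, $B\ge1$ and $\delta_0\in(0,1)$. Start (3.1) at the minimizer of $\Phi_1$ over $\{w_r=t_r\xi_r:t_r\ge0\}$, which is a strongly convex quadratic program. There is $\eta_0=\eta_0(n,m,\mu,B,\delta_0)>0$ such that, for every $\eta\le\eta_0$ and every $f^*\in\mathcal N_2(B)$, with probability at least $1-\delta_0-C/n$,*
$$\sup_{k\ge0}\|f_{W(k)}-f^*\|_2^2\le C\,B^2\delta_0^{-1}(\mu/n)^{\frac d{d+2}}.$$

At $\mu=C_0\mu_*$ the bound is $O_{\mathbb P}(n^{-d/(2d-1)})$. This is the rate of Hu et al. (2021), on their function class, simultaneously for all $k$. Theorem 4.1 allows data-dependent starting points, so the two theorems match up to constants throughout the range of $\mu$.

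## 6 CONCLUSION AND DISCUSSION

The penalty that is optimal in the kernel phase is too large in the long run, by a factor $n^{2/(2d-1)}$. Once it is corrected, weight decay can replace stopping.

Three questions remain open. From the purely random start, we prove optimality only up to logarithms, and not for every member of the RKHS ball. We bound the burn-in time $n\eta k_0$ explicitly, but $\eta_0$ comes from compactness, so we do not claim a polynomial number of steps. Finally, we do not know what happens when $\mu\ll\mu_*$.

## References

- Bach (2017). Breaking the curse of dimensionality with convex neural networks. *JMLR* 18.
- Bartlett, Harvey, Liaw and Mehrabian (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR* 20.
- Boucheron, Lugosi and Massart (2013). *Concentration Inequalities*. Oxford.
- Boursier, Pesme and Dragomir (2025). A theoretical framework for grokking. arXiv:2505.20172.
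- Caponnetto and De Vito (2007). Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7.
- Chizat, Colombo, Colombo and Fernández-Real (2026). Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977.
- Dai and Xu (2013). *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer.
- Haussler (1992). Decision theoretic generalizations of the PAC model. *Inform. Comput.* 100.
- Hu, Wang, Lin and Cheng (2021). Regularization matters: a nonparametric perspective on overparametrized neural network. *AISTATS*. arXiv:2007.02486.
- Jacot, Gabriel and Hongler (2018). Neural tangent kernel. *NeurIPS*.
- Ji and Telgarsky (2020). Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. arXiv:1909.12292.
- Josz and Lai (2023). Global stability of first-order methods for coercive tame functions. arXiv:2308.00899.
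- Lewkowycz and Gur-Ari (2020). On the training dynamics of deep networks with $L_2$ regularization. arXiv:2006.08643.
- Lyu, Jin, Li, Du, Lee and Hu (2024). Dichotomy of early and late phase implicit biases can provably induce grokking. arXiv:2311.18817.
- Maiorov and Ratsaby (1999). On the degree of approximation by manifolds of finite pseudo-dimension. *Constr. Approx.* 15.
- Nguyen and Mücke (2023). How many neurons do we need? arXiv:2309.08044.
- Parhi and Nowak (2023). Near-minimax optimal estimation with shallow ReLU neural networks. arXiv:2109.08844.
- Rahimi and Recht (2008). Weighted sums of random kitchen sinks. *NeurIPS*.
- Suh, Ko and Huo (2022). A non-parametric regression viewpoint: generalization of overparametrized deep ReLU network under noisy observations. *ICLR*.
- Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- Xu, Lin, Zhou and Xu (2026). Weight decay and neuron condensation. arXiv:2610.04533.
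- Yang and Li (2024). Gradient descent finds over-parameterized neural networks with sharp generalization for nonparametric regression. arXiv:2411.02904.
- Yang and Zhou (2024). Nonparametric regression using over-parameterized shallow ReLU neural networks. *JMLR* 25.
- Zhou, Wang, Lei, Ying and Zhou (2026). Optimal rates for generalization of gradient descent methods with deep neural networks. arXiv:2606.06764.

# Supplementary Materials

## A More notation

Write $P_n$ and $P$ for the sample and population means, and set
$$\Lambda=\log n,\quad\lambda=\mu/n,\quad\gamma=n\eta,\quad M=\lambda^{-1/(d+2)},\quad\iota=(M^{d-1}/n)^{1/2}.$$
For $\mu_*\le\mu\le\sqrt n$ we have $M\ge n^{1/(2d+4)}$ and
$$\iota M^{d/2}=(\mu_*/\mu)^{\frac{2d-1}{2d+4}}\le(\mu_*/\mu)^{3/8}.\tag{A.1}$$

**Rescaled weights.** Put $v_r=\sqrt m\,w_r$ and $\|V\|^2=m^{-1}\sum_r|v_r|^2=\|W\|_F^2$, with the matching inner product. Then
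$$f_V(x)=\frac1m\sum_ra_r\sigma(v_r^\top x),\qquad F(V):=\frac{\Phi_1}n=\frac12\|f_V-y\|_n^2+\frac\lambda2\|V\|^2.$$
The update is $V_{k+1}=V_k-\gamma\mathcal G(V_k)$, where $\mathcal G(V)_r=a_rP_n[(f_V-y)\phi_{v_r}]+\lambda v_r$. Since $\phi_v(x)^\top v=\sigma(v^\top x)$,
$$\langle\mathcal G(V),V\rangle=P_n[(f_V-y)f_V]+\lambda\|V\|^2\ge F(V)-F(0).\tag{A.2}$$
A *flow* is a locally Lipschitz path that satisfies, for almost every $t$,
$$\dot v_r=-\frac{a_r}n\sum_i(f_V(x_i)-y_i)s_{ri}x_i-\lambda v_r.$$
The gates $s_{ri}\in[0,1]$ must equal $\mathbb I\{v_r^\top x_i>0\}$ whenever $v_r^\top x_i\ne0$.

**Spherical harmonics.** The harmonics of degree $j$ form a space of dimension $N_j\asymp(1+j)^{d-2}$, with reproducing kernel $Z_j(\theta^\top\theta')$. Let $\sigma_\theta=\sigma(\theta^\top\cdot)$ and $\mathcal C\nu=\int\sigma_\theta\,d\nu(\theta)$. We identify a function with the measure having that density, and let $A$ act on vector measures as well.

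By the Funk–Hecke formula (see Bach, 2017, Appendix D), $\mathcal C$ multiplies degree $j$ by a number $c_j$. Here $c_1=1/(2d)$, $c_j=0$ for odd $j\ge3$, and
$$c_j=(-1)^{j/2-1}\,\frac{\Gamma(d/2)}{4\pi}\,\frac{\Gamma((j-1)/2)}{\Gamma((j+d+1)/2)}\qquad(j\text{ even}).$$
Let $\mathcal DU(\theta)=U(\theta)\theta+\nabla_{\mathbb S}U(\theta)$. Then $\phi_\theta=\mathcal D_\theta\sigma_\theta$, so $A^*=\mathcal D\mathcal C$. Also $\mathcal D^*\mathcal D=1-\Delta_{\mathbb S}$ has eigenvalues $b_j=1+j(j+d-2)$. Hence $K=AA^*$ has eigenvalues $\kappa_j=b_jc_j^2$, and whenever $c_j\ne0$,
$$c_j^2\asymp(1+j)^{-d-2},\qquad\kappa_j\asymp(1+j)^{-d}.$$
Inverses of $\mathcal C$ and $K$ are taken on these degrees and set to zero on the others. We have $\|f\|_{\mathcal N}^2=\langle f,K^{-1}f\rangle$. By rotation invariance, the degree-$j$ components of $\sigma_\theta$ and $\phi_\theta$ have squared norms
$$c_j^2N_j\lesssim(1+j)^{-4}\qquad\text{and}\qquad\kappa_jN_j\lesssim(1+j)^{-2}.\tag{A.3}$$

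**Localized kernels.** The index $\ell$ always runs over $1,2,4,\dots$. Fix a smooth nonincreasing $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Set $\varphi_1=\chi$ and $\varphi_\ell(j)=\chi(j/\ell)-\chi(2j/\ell)$ for $\ell\ge2$. Let $\Pi_\ell$ multiply degree $j$ by $\varphi_\ell(j)$, and let $S_M=\sum_{\ell\le M}\Pi_\ell$.

We use the following result (Dai and Xu, 2013, Section 2.6). If $\chi_0$ is smooth and supported in $[1/2,2]$, then $\Phi=\sum_j\chi_0(j/\ell)Z_j$ satisfies
$$|\Phi^{(i)}(\cos\vartheta)|\le C'\ell^{d-1+2i}(1+\ell\vartheta)^{-N}\qquad(0\le\vartheta\le\pi)$$
for all $i,N\ge0$. The constant $C'$ depends on $d,i,N$ and on bounds for finitely many derivatives of $\chi_0$.

The first tangential derivatives of $\theta^\top\theta'$ are $O(\vartheta)$. By the chain rule, the derivatives of $\Phi(\theta^\top\theta')$ of total order $i\le3$ are therefore bounded by a constant times
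$$\ell^i\Psi_\ell(\theta,\theta'),\qquad\Psi_\ell(\theta,\theta'):=\ell^{d-1}\big(1+\ell\,\mathrm{dist}(\theta,\{\pm\theta'\})\big)^{-d}.\tag{A.4}$$
The same holds for the sum over even $j$, which is $\frac12(\Phi(t)+\Phi(-t))$. As an integral operator, $\Psi_\ell$ is bounded on every $L_q$ uniformly in $\ell$, and maps $L_p$ to $L_\infty$ with norm $\lesssim\ell^{(d-1)/p}$.

## B Proof of Proposition 3.1

All lemmas are proved in Appendix E.

**Lemma B.1.** *For large $\ell$ there are $N\asymp\ell^{d-1}$ and a linear map $s\mapsto f_s$ on $\mathbb R^N$ with $\|f_s\|_2^2\asymp\ell^{1-2d}|s|^2$. For $s\in\{\pm1\}^N$ we have $f_s\in\mathcal N_\infty(1)$, and $\|f_V-f_s\|_2^2\gtrsim\ell^{-d}$ for every network with $\|V\|\le c\ell$.*

(a) The upper bound is attained by kernel ridge regression. For the lower bound take $\ell\asymp n^{1/(2d-1)}$. Sign vectors that differ in one coordinate give data laws with Kullback–Leibler divergence $O(n\ell^{1-2d})=O(1)$. Assouad's lemma (Tsybakov, 2009) gives risk $\gtrsim N\ell^{1-2d}\asymp\ell^{-d}$.

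(b) We follow Maiorov and Ratsaby (1999). For a suitable $\ell\asymp\varepsilon^{-1/d}$, the Varshamov–Gilbert bound gives $e^{c\ell^{d-1}}$ functions $f_s$ at mutual distances at least $4\sqrt\varepsilon$. Since $|f_s|\le1$, their approximating networks, clipped to $[-1,1]$, are $2\sqrt\varepsilon$-separated.

The clipped networks have pseudo-dimension $O(m\log2m)$ (Bartlett et al., 2019). A separated family of this kind therefore has at most $(C/\varepsilon)^{Cm\log2m}$ members (Haussler, 1992). Comparing the two counts proves (b). ∎

## C Proof of the main theorem in Section 4

Let $\mathcal B$ consist of the functions $f=\mathcal C\nu+f_2$ with
$$\|f\|_2\le1,\qquad|\nu|(\mathbb S)\le M^{(d+2)/2},\qquad\|f_2\|_{\mathcal N}\le M^{d/2}.$$

**Lemma C.1.** *Let $\mu_*\le\mu\le\sqrt n$. With probability at least $1-C/n$, for all $f\in\mathcal B$ and $v\in\mathbb R^d$,*
$$|P_n[\epsilon f]|+|P_n[\epsilon\phi_v]|+|(P_n-P)[f\phi_v]|\lesssim\iota,\qquad|(P_n-P)f^2|\lesssim\iota M^{d/2}.$$

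From now on we work on this event. Suppose $\|f^*\|_{\mathcal N}\le B$ with $B\ge1$, and put
$$\mathcal E(V)=\|f_V-f^*\|_2^2+\lambda\|V\|^2,\qquad\Delta^2=\mathcal E(V)+B^2M^{-d}.$$
Since $f_V=\mathcal C\nu$ with $|\nu|(\mathbb S)\le\|V\|$, we have $f_V-f^*\in\Delta\mathcal B$. Expand the square in $F$ and use $\Delta\ge M^{-d/2}$. For $\mu\ge C_0\mu_*$ with $C_0$ large, (A.1) gives
$$\Big|F(V)-\tfrac12\|\epsilon\|_n^2-\tfrac12\mathcal E(V)\Big|\le\tfrac14\Delta^2,\qquad\|f_V-f^*\|_n^2\le\|f_V-f^*\|_2^2+\tfrac14\Delta^2.\tag{C.1}$$
In particular,
$$F(V')\le F(V)+M^{-d}\quad\Longrightarrow\quad\mathcal E(V')\le3\mathcal E(V)+6B^2M^{-d}.\tag{C.2}$$

*Proof of Theorem 4.1.* Take $f^*=f_s$ from Lemma B.1, for any sign vector $s$ and an $\ell\ge M$ chosen below. Then $B=1$ and $\mathcal E(0)\lesssim M^{-d}$, uniformly in $\ell$. By (A.2), (C.1) and Lemma C.1,
$$\langle\mathcal G(V),V\rangle\ge\tfrac14\mathcal E(V)-CM^{-d},$$
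$$\|\mathcal G(V)\|^2\le3\big(\|f_V-f^*\|_n^2+C\iota^2+\lambda^2\|V\|^2\big)\le4\mathcal E(V)+CM^{-d}.$$
Since $\gamma\le1/16$ and $\mathcal E(V)\ge\lambda\|V\|^2$,
$$\|V_{k+1}\|^2\le(1-\gamma\lambda/4)\|V_k\|^2+C\gamma M^{-d}.$$
Iterating gives $\|V_k\|^2\le e^{-\eta\mu k/4}\|V_0\|^2+CM^2$. In the stated range of $k$ we thus have $\|V_k\|\le C_1M$, with $C_1$ independent of $\ell$. Choose $\ell\asymp M$ with $c\ell\ge C_1M$. Lemma B.1 gives an error $\gtrsim M^{-d}=(\mu/n)^{d/(d+2)}$. ∎

## D Proofs of main theorems in Section 5

Because $F$ is not smooth, GD need not decrease it. The next lemma replaces monotonicity. It adapts the argument of Josz and Lai (2023).

**Lemma D.1.** *Fix the $x_i$ and $a_r$. Let $V_k^{(j)}$ be GD iterates with step sizes $\gamma_j\to0$, labels $y^{(j)}\to y$ and starting points $V_0^{(j)}\to V_0$.*

(a) *For $\lambda\ge0$, on any bounded interval of times $t=\gamma_jk$, a subsequence of the interpolated paths converges uniformly to a flow from $V_0$.*

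(b) *For $0<\lambda\le1$, $\limsup_j\sup_kF(V_k^{(j)})\le F(V_0)$, where $F$ uses the labels $y$.*

### D.1 Proof of Theorem 5.1

The main task is to show that, with probability $1-o(1)$, every flow from the initialization satisfies
$$\mathcal E(V_T)\lesssim\Lambda^{14}/T.\tag{D.1}$$
We first remove the weight decay by rescaling. We then show that equidistribution of the neuron directions bounds the distance each neuron travels, and that this bound preserves equidistribution. Lemma D.1 and (C.2) extend (D.1) to all later iterations.

By (5.1) and (A.1),
$$L\le M,\qquad\lambda\alpha^2=\Lambda^{14}/T,\qquad\iota\sqrt T\le\Lambda^{-7},\qquad L^{2d-1}/n\le\Lambda^{-14}.\tag{D.2}$$

**Step 1: Removing the decay.** Let $n\lambda'$ be the penalty used before $k_0$, so that $\lambda'T\le\Lambda^2$. Put $\rho_t=e^{-\lambda'(T-t)}$ and replace $V_t$ by $\rho_tV_t$, which leaves $V_T$ unchanged. Write $f_t$ for the rescaled network. By homogeneity,
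$$\dot v_r=-a_r\hat g_{r,t},\qquad\hat g_{r,t}=\frac1n\sum_i(f_t(x_i)-\rho_ty_i)s_{ri}x_i,\qquad v_r(0)=\bar\alpha\xi_r.$$
In case (ii), $\bar\alpha=\alpha$. In case (i), $\lambda'T\le L^{-2}$, so $\bar\alpha\in[\alpha/2,\alpha]$.

Set $\delta=\Lambda^{-2}$ and $h=\delta/L$, and let $Q_z$ be the cap of radius $h$ about $z$. For a continuous field $g$ and a vector measure $\mathfrak m$, define the local oscillation and the local density
$$Og(z)=\sup_{\theta\in Q_z}|g(\theta)-g(z)|,\qquad\bar{\mathfrak m}(z)=|\mathfrak m|(Q_z)/\omega(Q_z).$$
Fubini's theorem gives
$$\int\psi\,d\mathfrak m=\int\frac1{\omega(Q_z)}\int_{Q_z}\psi\,d\mathfrak m\;d\omega(z).\tag{D.3}$$
Call a positive measure $\hat\omega$ *equidistributed* if $|\hat\omega(Q_z)/\omega(Q_z)-1|\le C\delta$ for all $z$.

**Lemma D.2.** *With probability $1-o(1)$, every $V$ with $\max_r|v_r-\bar\alpha\xi_r|\le\delta h\bar\alpha$ satisfies $\|V\|\lesssim\alpha$, and its measure of directions $\hat\omega=m^{-1}\sum_{v_r\ne0}\delta_{v_r/|v_r|}$ is equidistributed.*

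Next we split the noise and the initial network at frequency $L$. Define
$$u^\epsilon(\theta)=P_n[\epsilon K^{-1}S_L\phi_\theta],\qquad u^0=A^*K^{-1}S_Lf_0,\qquad f^{\rm hi}=(I-S_L)f_0.$$
Then $f_0=Au^0+f^{\rm hi}$ and $A^*Au^\epsilon(\theta)=P_n[\epsilon S_L\phi_\theta]$.

**Lemma D.3.** *With probability $1-o(1)$,*
$$\|u^\epsilon\|_\infty+\|u^0\|_\infty\le1,\qquad\|Au^\epsilon\|_2+\|f^{\rm hi}\|_2\le T^{-1/2},$$
$$\sup_\theta|P_n[\epsilon(I-S_L)\phi_\theta]|+\|A^*f^{\rm hi}\|_\infty\le1/T.$$

The last ingredient is deterministic. Let $G_t=A^*e^{-tK}A$, $H_2=1$ and $H_\infty=L^{(d-1)/p}$.

**Lemma D.4.** *For $q\in\{2,\infty\}$ the following hold.*

(a) *$\int_0^T\|G_t\mathfrak m\|_q\,dt\lesssim\Lambda\|\bar{\mathfrak m}\|_q$ and $\int_0^T\|OG_t\mathfrak m\|_q\,dt\lesssim\delta\|\bar{\mathfrak m}\|_q$.*

(b) *For $\mathfrak m=u\omega$, the same bounds hold with $H_q\|u\|_p$ in place of $\|\bar{\mathfrak m}\|_q$.*

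(c) *If $\hat\omega$ is equidistributed, then $\int_0^T\|G_t(g(\hat\omega-\omega))\|_q\,dt\lesssim\Lambda(\delta\|g\|_q+\|Og\|_q)$.*

We work on the events of Lemmas C.1, D.2 and D.3. We also assume that any $d$ of the $x_i$ are linearly independent, which holds almost surely.

Let $T'\le T$ be the largest time up to which $\max_r|v_r(t)-v_r(0)|\le\delta h\bar\alpha$. Write $\theta_r=v_r/|v_r|$, and let $\hat\omega_t$ be the measure of directions at time $t$. Steps 2–4 concern $t\le T'$.

**Step 2: An equation for the residual.** Write $f^*=Au^*$ with $\|u^*\|_p\le\Lambda$, and set
$$u=u^*+u^\epsilon,\qquad R_t=f_t-f^{\rm hi}-\rho_tAu,\qquad g_t=A^*R_t.$$
The field $g_t$ is continuous. Its difference from the empirical force is
$$P_n[(f_t-\rho_ty)\phi_\theta]-g_t(\theta)=(P_n-P)[(f_t-\rho_tf^*)\phi_\theta]+A^*f^{\rm hi}(\theta)-\rho_tP_n[\epsilon(I-S_L)\phi_\theta].$$
Let $e_t$ be the supremum over $\theta$ of the norm of this difference.

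We have $f_t-\rho_tf^*=R_t+f^{\rm hi}+\rho_tAu^\epsilon$. By (D.2) and Lemmas D.2 and D.3, this function lies in $C(\|R_t\|_2+\Lambda^7T^{-1/2})\mathcal B$. Lemmas C.1 and D.3 then give
$$e_t\lesssim T^{-1}+\Lambda^{-7}T^{-1/2}\|R_t\|_2.\tag{D.4}$$

If $v_r\ne0$, the $x_i$ orthogonal to $v_r$ are linearly independent, so every sign pattern on them occurs arbitrarily near $\theta_r$. Thus $\hat g_{r,t}$ is a convex combination of empirical forces at such nearby points, and
$$|\hat g_{r,t}-g_t(\theta_r)|\le e_t.\tag{D.5}$$
At almost every time when $v_r=0$ we have $\dot v_r=0$. With $\mathfrak j_t=m^{-1}\sum_{v_r\ne0}\hat g_{r,t}\delta_{\theta_r}$, differentiation in $L_2$ therefore yields
$$\dot R_t=-A\mathfrak j_t-\dot\rho_tAu,\qquad R_0=A(u^0-\rho_0u).\tag{D.6}$$
Put $\mathfrak m_t=\mathfrak j_t-g_t\omega$. Since $Ag_t=KR_t$, Duhamel's formula gives
$$g_t=G_t(u^0-\rho_0u)-\int_0^tG_{t-s}(\dot\rho_su+\mathfrak m_s)\,ds.\tag{D.7}$$

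**Step 3: The total force.** With all integrals taken over $[0,T']$, define
$$X_q=\int\|g_t\|_q\,dt,\quad Y_q=\int\|Og_t\|_q\,dt,\quad E=\int e_t\,dt,\quad J^2=\int\|R_t\|_2^2\,dt.$$
These are finite. By (D.5), $\mathfrak m_s$ is the sum of $g_s(\hat\omega_s-\omega)$ and a measure of local density $O(e_s)$. Also $\bar{\mathfrak m}_s+\bar{\mathfrak j}_s\lesssim|g_s|+Og_s+e_s$.

Integrate (D.7) in $t$ and apply Lemma D.4 for each $s$. Using $\rho_0+\int\dot\rho_s\,ds\le1$, we get
$$X_q\lesssim\Lambda^2H_q+\Lambda(\delta X_q+Y_q+E),\qquad Y_q\lesssim\delta(\Lambda H_q+X_q+Y_q+E).$$
Substitute the second inequality into the first. Since $\Lambda\delta\to0$,
$$X_q+Y_q\lesssim\Lambda^2H_q+\Lambda E.\tag{D.8}$$

**Step 4: Closing the estimates.** Integrate (D.6) and pair with $R_t$:
$$\|R_t\|_2^2=\langle g_t,u^0-\rho_tu\rangle-\int_0^t\!\!\int g_t^\top d\mathfrak j_s\,ds.$$
By (D.3) and Cauchy–Schwarz, the inner integral is at most
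$$C(\|g_t\|_2+\|Og_t\|_2)(\|g_s\|_2+\|Og_s\|_2+e_s)$$
in absolute value. Hence $J^2\lesssim(X_2+Y_2)(\Lambda+X_2+Y_2+E)$, and (D.8) gives $J\lesssim\Lambda^2+\Lambda E$. On the other hand, (D.4) gives $E\lesssim1+\Lambda^{-7}J$. Therefore
$$E\lesssim1,\qquad J+X_2\lesssim\Lambda^2,\qquad X_\infty\lesssim\Lambda^2H_\infty.$$
By (D.5), each neuron has moved at most $X_\infty+E\lesssim\Lambda^2H_\infty$. The permitted distance is $\delta h\bar\alpha\ge\Lambda^3H_\infty/2$, which is strictly larger for large $n$. By continuity, $T'=T$.

**Step 5: The endpoint.** By (D.5) and (D.6),
$$\frac d{dt}\|R_t\|_2^2=-2\int g_t^\top d\mathfrak j_t-2\dot\rho_t\langle g_t,u\rangle\le\tfrac12e_t^2+2\lambda'\|u\|_2\|g_t\|_2.$$
By (D.4), $\int_0^Te_t^2\,dt\lesssim1/T$. Integrating from a time at which $\|R_t\|_2^2\le J^2/T$, we get $\|R_T\|_2^2\lesssim\Lambda^5/T$. So $\|f_T-f^*\|_2^2\lesssim\Lambda^5/T$. Also $\lambda\|V_T\|^2\lesssim\lambda\alpha^2=\Lambda^{14}/T$. This proves (D.1).

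**Step 6: All later iterations.** Let $\varepsilon_n=o(1)$ bound the probability that the events above fail. Fix all parameters other than $\eta$ and $f^*$.

If no $\eta_0$ existed, there would be $\eta_j\to0$ and targets $f_j^*$ for which the claimed bound fails with probability greater than $\varepsilon_n+1/n$. The class of targets is compact in the uniform norm: it is bounded and equicontinuous, and it is closed by weak-* compactness of balls in $L_p$. So we may assume that $f_j^*\to f^*$ uniformly, with $f^*$ in the class.

Use the same $x_i,\epsilon_i,a_r,\xi_r$ for every $j$, and consider the good event. By Lemma D.1(a), every subsequence of $V_{k_0}^{(j)}$ has a further subsequence converging to a point that satisfies (D.1). Lemma D.1(b), and (C.2) with $B=\Lambda$, then give
$$\limsup_j\sup_{k\ge k_0}\|f_{V_k^{(j)}}-f_j^*\|_2^2\lesssim\Lambda^{14}/T.$$
With a larger constant, the claimed bound thus holds for all large $j$ on the good event. By Fatou's lemma, the failure probabilities have limit superior at most $\varepsilon_n$, a contradiction. ∎

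### D.2 Proof of Theorem 5.2

Let $\nu=\mathcal C^{-1}S_Mf^*$. Since $\kappa_j=b_jc_j^2$, we have $\|\nu\|_2\lesssim BM$ and $\|f^*-S_Mf^*\|_2\lesssim BM^{-d/2}$.

With $\theta_r=\xi_r/|\xi_r|$, consider the feasible point $\tilde v_r=2(a_r\nu(\theta_r))_+\theta_r$. The network $f_{\tilde V}$ is an average of $m$ independent terms with mean $\mathcal C\nu=S_Mf^*$, and $\mathbb E\|\tilde V\|^2=2\|\nu\|_2^2$. Since $1/m\le\lambda$,
$$\mathbb E\,\mathcal E(\tilde V)\lesssim B^2M^{-d}+(m^{-1}+\lambda)B^2M^2\lesssim B^2M^{-d}.$$
The starting point satisfies $F(V_0)\le F(\tilde V)$. By Markov's inequality and (C.2), $\mathcal E(V_0)\lesssim B^2M^{-d}/\delta_0$ with probability at least $1-\delta_0-C/n$.

The minimizer $V_0$ depends continuously on the labels, by strong convexity. Step 6 above, with $k_0=0$, completes the proof. ∎

## E Proof of lemmas in the Appendix

### E.1 Proof of Lemma B.1

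Let $\Phi=\sum_{j\text{ even}}\varphi_\ell(j)Z_j$. Choose a maximal set $z_1,\dots,z_N$ such that the points $\pm z_i$ are $\beta/\ell$-separated, and put $U_s=\ell^{1-d}\sum_is_i\Phi(z_i^\top\cdot)$.

The Gram matrix of the functions $\Phi(z_i^\top\cdot)$ has diagonal entries $\asymp\ell^{d-1}$. By (A.4) applied to $\varphi_\ell^2$, its off-diagonal absolute row sums are $\lesssim\ell^{d-1}\beta^{-d}$. Fix a large constant $\beta$. Then $N\asymp\ell^{d-1}$ and $\|U_s\|_2^2\asymp\ell^{1-d}|s|^2$. For sign vectors, (A.4) also gives $\|U_s\|_\infty+\ell^{-1}\|\mathcal DU_s\|_\infty\lesssim1$.

Define $f_s=c\ell^{-1}A\mathcal DU_s=c\ell^{-1}\mathcal C(1-\Delta_{\mathbb S})U_s$. For small $c$ and sign vectors $s$, it lies in $\mathcal N_\infty(1)$. The norm estimate follows from $|c_j|b_j/\ell\asymp\ell^{-d/2}$.

Finally let $Q=\mathcal C^{-1}U_s$ for a sign vector $s$. Then $\|Q\|_2\lesssim\ell^{(d+2)/2}$ and $\langle f_s,Q\rangle\gtrsim\ell$, whereas $|\langle f_V,Q\rangle|\le\|V\|\,\|U_s\|_\infty$. If $\|V\|/\ell$ is below a small constant, then $\langle f_s-f_V,Q\rangle\gtrsim\ell$, and Cauchy–Schwarz gives the last claim. ∎

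### E.2 Proof of Lemma C.1

The concentration and contraction inequalities used here are in Boucheron et al. (2013).

*Uniform bound.* For $\ell\ge2$, the kernel of $\Pi_\ell$ has mean zero and first absolute moment $O(1/\ell)$. Since $\sigma_\theta$ is 1-Lipschitz, $\|\Pi_\ell\sigma_\theta\|_\infty\lesssim1/\ell$. Decompose $f\in\mathcal B$ as
$$f=S_Mf+(I-S_M)f_2+\sum_{\ell>M}\Pi_\ell\mathcal C\nu.$$
The first two terms lie in unit balls of RKHSs whose kernels have diagonals $\sum_{j<2M}N_j$ and $M^d\sum_{j>M/2}\kappa_jN_j$. Both diagonals are $O(M^{d-1})$. The third term is bounded by $CM^{d/2}$. Thus $\|f\|_\infty\lesssim M^{d/2}$.

*Complexity.* Let $s_i$ be independent Gaussian or Rademacher variables. We claim that
$$\mathbb E\sup_{f\in\mathcal B}|P_n[sf]|\lesssim\iota.\tag{E.1}$$
The first two terms of the decomposition contribute $O(\iota)$, by the diagonal bounds.

For $\ell>M$, let $\nu_\ell$ be the even part of $\Pi_\ell\nu$, and let $U_\ell(\theta)=P_n[s(\Pi_{\ell/2}+\Pi_\ell+\Pi_{2\ell})\sigma_\theta]$. Then $P_n[s\,\Pi_\ell\mathcal C\nu]=\int U_\ell\nu_\ell\,d\omega$.

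We have $\|\nu_\ell\|_1\lesssim M^{(d+2)/2}$. Also $\|\Pi_\ell\mathcal C\nu\|_2\le\|f\|_2+\|\Pi_\ell f_2\|_2\lesssim1$, so $\|\nu_\ell\|_2\lesssim\ell^{(d+2)/2}$. For $q=2d+4$ and its conjugate exponent $q'$, interpolation gives
$$\|\nu_\ell\|_{q'}\le\|\nu_\ell\|_1^{1-2/q}\|\nu_\ell\|_2^{2/q}\lesssim M^{(d+2)/2}(\ell/M)^{1/2}.$$
Bernstein's inequality at each $\theta$, with (A.3), gives $\mathbb E\|U_\ell\|_q\lesssim\ell^{-3/2}n^{-1/2}+\ell^{-1}n^{-1}$. By Hölder's inequality, the sum over $\ell>M$ contributes $O(\iota+M^{d/2}/n)=O(\iota)$. This proves (E.1).

*The four processes.* Symmetrization and contraction give $\mathbb E\sup_{\mathcal B}|(P_n-P)f^2|\lesssim\iota M^{d/2}\le1$.

Given the sample, the indicators in $\phi_v$ take $O(n^d)$ patterns. For one pattern and one coordinate, contraction bounds the conditional Rademacher average of $\{f\phi_v:f\in\mathcal B\}$ by that of $\mathcal B$. The supremum is a convex function of the signs, with Lipschitz constant at most $\sup_{\mathcal B}\|f\|_n/\sqrt n$, so it has sub-Gaussian upper tails. Taking the maximum over patterns,
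$$\mathbb E\sup_{f,v}|(P_n-P)[f\phi_v]|\lesssim\iota+\sqrt{\Lambda/n}\lesssim\iota.$$

By Talagrand's inequality, with probability at least $1-C/n$, these two suprema exceed twice their means by at most $CM^{d/2}\zeta$ and $C\zeta$ respectively. Here $\zeta=\sqrt{\Lambda/n}+M^{d/2}\Lambda/n\lesssim\iota$.

On that event $\sup_{\mathcal B}\|f\|_n\lesssim1$, so Gaussian concentration puts $\sup_{\mathcal B}|P_n[\epsilon f]|$ within $C\sqrt{\Lambda/n}$ of its mean given the design. To control the design as well, truncate the $\epsilon_i$ at $C\sqrt\Lambda$. This changes nothing with probability at least $1-1/n$, and by contraction it does not increase the mean in (E.1). Talagrand's inequality then bounds the supremum by $C(\iota+\sqrt{\Lambda/n}+M^{d/2}\Lambda^{3/2}/n)\lesssim\iota$.

Finally, a union bound over patterns gives $\sup_v|P_n[\epsilon\phi_v]|\lesssim\sqrt{\Lambda/n}\le\iota$. ∎

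### E.3 Proof of Lemma D.1

(a) Since $\|\mathcal G(V)\|\le(1+\lambda)\|V\|+\|y\|_n$, the paths are bounded and equi-Lipschitz on bounded intervals. Extract a subsequence along which the paths converge uniformly and the gates converge weak-*. Where the limit has $v_r^\top x_i\ne0$, the approximating gates are eventually locally constant. So the limit is a flow.

(b) We have $\|\mathcal G\|^2\le4F$. For $\gamma\le1/4$, (A.2) then gives $\|V_{k+1}\|^2\le(1-\gamma\lambda/2)\|V_k\|^2+\gamma\|y^{(j)}\|_n^2$. The paths are therefore bounded and equi-Lipschitz for all time.

Along a flow, $\dot v_r^\top x_i=0$ at almost every time when $v_r^\top x_i=0$. Hence $\frac d{dt}\sigma(v_r^\top x_i)=s_{ri}\dot v_r^\top x_i$, and $\frac d{dt}F=-\|\dot V\|^2$ almost everywhere.

Call $V$ stationary if some admissible gates give it zero velocity. Consider the cell on which the signs of all $v_r^\top x_i$, taken in $\{-,0,+\}$, agree with those of a stationary $V$. On that cell, $F$ equals the convex quadratic obtained by freezing these gates, and its gradient vanishes at $V$. Thus $V$ minimizes $F$ on its cell. There are finitely many cells, so $F$ has finitely many stationary values.

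Suppose (b) fails. Choose a nonstationary value $b$ strictly between $F(V_0)$ and the limit superior. For infinitely many $j$ there is a first time $t_j$ at which the interpolated path has $F=b$, and $t_j\ge t_0>0$ by the Lipschitz bound.

As in (a), the pieces on $[t_j-t_0,t_j]$ converge along a subsequence to a flow. On this flow $F\le b$, with equality at the end. Since $F$ is nonincreasing along flows, this flow is constant. So $b$ is a stationary value, a contradiction. ∎

### E.4 Proof of Lemma D.2

The norm bound follows from $m^{-1}\sum_r|\xi_r|^2\le2d$, which has probability $1-o(1)$.

Put $\varrho=\delta h$ and $\beta_r=\varrho+\pi\varrho/|\xi_r|$. If $|\xi_r|>\varrho$, then $v_r\ne0$ and its angle with $\xi_r$ is at most $\pi\varrho/|\xi_r|$. Otherwise $\beta_r>\pi$. Take a $\varrho$-net of $\mathbb S$ with at most $n^C$ points. If $z'$ is a net point nearest to $z$, then $\hat\omega(Q_z)$ lies between the empirical frequencies of the two events
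$$\{\angle(\xi_r,z')\le h-\beta_r\}\quad\text{and}\quad\{\angle(\xi_r,z')\le h+\beta_r\}.$$

Changing a cap radius from $h$ to $h\pm\beta$ changes its measure by $O(\beta(h+\beta)^{d-2})$. The length and direction of $\xi_r$ are independent, and $\mathbb E\beta_r^j\lesssim\varrho^j$ for $j\le d-1$. Both events therefore have probability $\omega(Q_z)+O(\varrho h^{d-2})=(1+O(\delta))\omega(Q_z)$.

The width assumption gives $m\delta^2h^{d-1}\ge\Lambda^{12}$. Chernoff's bound and a union bound over the net finish the proof. ∎

### E.5 Proof of Lemma D.3

By independence and (A.3),
$$\mathbb E\|Au^\epsilon\|_2^2\lesssim L^{d-1}/n=o(1/T),\qquad\mathbb E\|f^{\rm hi}\|_2^2\lesssim\alpha^2L^{-3}/m=o(1/T).$$
Markov's inequality gives the $L_2$ bounds.

Each remaining quantity is an average $N^{-1}\sum_is_i\psi_\theta(z_i)$, with $z_i$ uniform and $s_i$ centered, sub-Gaussian and independent of $z_i$. For the noise, $(N,s_i,z_i)=(n,\epsilon_i,x_i)$. For the initial network, $(N,s_r,z_r)=(m,a_r|\xi_r|,\xi_r/|\xi_r|)$. The following bounds hold up to constants.

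| Quantity | $\psi_\theta$ | Squared $L_2$ norm | Supremum norm |
|---|---|---|---|
| $u^\epsilon$ | $K^{-1}S_L\phi_\theta$ | $L^{2d-1}$ | $L^{(d-1)/2}$ times the $L_2$ norm |
| $P_n[\epsilon(I-S_L)\phi_\theta]$ | $(I-S_L)\phi_\theta$ | $L^{-1}$ | $\Lambda$ |
| $u^0/\bar\alpha$ | $\mathcal CK^{-1}S_L\phi_\theta$ | $L^{(d-3)_+}\Lambda$ | $L^{(d-1)/2}$ times the $L_2$ norm |
| $A^*f^{\rm hi}/\bar\alpha$ | $\mathcal C(I-S_L)\phi_\theta$ | $L^{-d-3}$ | $L^{-2}$ |

The $L_2$ norms follow from (A.3) and the eigenvalues. In rows 1 and 3, $\psi_\theta$ is a polynomial of degree below $2L$, which gives its supremum norm. Row 2 uses the boundedness of each $\Pi_\ell$ on $L_\infty$. Row 4 uses Cauchy–Schwarz and both parts of (A.3).

Bernstein's inequality on a net of mesh $n^{-C}$ gives, with probability $1-o(1)$,
$$\sup_\theta\Big|\frac1N\sum_is_i\psi_\theta(z_i)\Big|\lesssim\|\psi\|_2\sqrt{\Lambda/N}+\|\psi\|_\infty\Lambda/N+n^{-10},$$
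where the norms stand for the bounds in the table.

To pass from the net to the sphere, use $\|\phi_\theta-\phi_{\theta'}\|_2\lesssim|\theta-\theta'|^{1/2}$. Every operator in the table maps $L_2$ to $L_\infty$ with polynomially bounded norm, except the identity in row 2. For that term, $\phi_\theta-\phi_{\theta'}$ is supported in a band of width $O(n^{-C})$ about the equator of the net point $\theta'$. A union bound shows that, with probability $1-O(n^{d-C})$, no such band contains $d$ sample points. The resulting error is $O(\max_i|\epsilon_i|/n)=O(\Lambda/n)$.

Now insert $L^{2d-1}/n\le\Lambda^{-14}$, $\alpha^2L^{(d-3)_+}/m\le\Lambda^{-2d}$ and $\alpha\ge L$. After restoring the factor $\bar\alpha$, rows 1 and 3 give $o(1)$, and rows 2 and 4 give $o(1/T)$. ∎

### E.6 Proof of Lemma D.4

Write $G_t=\sum_\ell G_{t,\ell}$, where $G_{t,\ell}=A^*e^{-tK}\Pi_\ell A$ has the matrix kernel
$$G_{t,\ell}(\theta,\theta')=\mathcal D_\theta\mathcal D_{\theta'}^\top\sum_j\varphi_\ell(j)\,c_j^2e^{-t\kappa_j}Z_j(\theta^\top\theta').$$
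For $\ell\ge4$ only even degrees contribute. The Gamma formula extends $c_j^2$ and $\kappa_j$ to smooth functions of real $j\ge2$, whose $i$-th derivatives are $O(j^{-d-2-i})$ and $O(j^{-d-i})$. So each fixed derivative of $s\mapsto\ell^{d+2}\varphi_\ell(\ell s)c_{\ell s}^2e^{-t\kappa_{\ell s}}$ is $O(e^{-ct\ell^{-d}})$. By (A.4),
$$|G_{t,\ell}|+\ell^{-1}|\nabla G_{t,\ell}|\lesssim\beta_\ell(t)\Psi_\ell,\qquad\beta_\ell(t)=\ell^{-d}e^{-ct\ell^{-d}},\tag{E.2}$$
with the gradient in either variable. For $\ell\le2$ the bound is immediate, since finitely many degrees occur.

We have $\int_0^T\beta_\ell\,dt\lesssim I_\ell:=\min\{1,(L/\ell)^d\}$, and
$$\sum_\ell I_\ell\lesssim\Lambda,\qquad\sum_\ell I_\ell\,\ell h\lesssim\delta,\qquad\sum_{\ell h>1}I_\ell(\ell h)^{d-1}\lesssim\delta^d.\tag{E.3}$$

(a) If $\ell h\le1$, moving either argument of $\Psi_\ell$ by at most $h$ changes it by a bounded factor. By (D.3) and (E.2), pointwise,
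$$|G_{t,\ell}\mathfrak m|\lesssim\beta_\ell\,\Psi_\ell\bar{\mathfrak m},\qquad OG_{t,\ell}\mathfrak m\lesssim\ell h\,\beta_\ell\,\Psi_\ell\bar{\mathfrak m}.$$
If $\ell h>1$, then $\Psi_\ell\le(\ell h)^{d-1}\Psi_{1/h}$, so both quantities are $\lesssim(\ell h)^{d-1}\beta_\ell\Psi_{1/h}\bar{\mathfrak m}$. Take $L_q$ norms, integrate in $t$ and use (E.3).

(b) For $q=2$, apply (a) with $\|\bar{\mathfrak m}\|_2\le\|u\|_2\le\|u\|_p$. For $q=\infty$, (E.2) gives
$$\|G_{t,\ell}u\|_\infty+(\ell h)^{-1}\|OG_{t,\ell}u\|_\infty\lesssim\beta_\ell\,\ell^{(d-1)/p}\|u\|_p.$$
Since $1+(d-1)/p\le d-\frac12$, we have $\sum_\ell I_\ell\ell^{(d-1)/p}\lesssim\Lambda H_\infty$ and $\sum_\ell I_\ell\,\ell h\,\ell^{(d-1)/p}\lesssim\delta H_\infty$.

(c) For $\ell h\le1$, fix $\theta$ and put $\psi=G_{t,\ell}(\theta,\cdot)g$. By (D.3) and equidistribution,
$$\Big|\int\psi\,d(\hat\omega-\omega)\Big|\lesssim\int(\delta|\psi|+O\psi)\,d\omega\lesssim\beta_\ell\int\Psi_\ell(\theta,\cdot)\big((\delta+\ell h)|g|+Og\big)\,d\omega.$$
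For $\ell h>1$, use the bound from (a), with local density $\lesssim|g|+Og$. Take $L_q$ norms, integrate in $t$ and sum by (E.3). ∎
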